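# Log-Perplexity as the Area under a Symbol Error Curve: Order-Optimal Bounds for Memoryless Acoustic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are ranked by perplexity, whereas recognizers are judged by their error rate. Known divergence bounds on the error compare a single model with the true distribution, and from one side only. They cannot tell which of two imperfect models makes fewer errors.

We prove a two-sided relation. For an explicit one-parameter family of memoryless acoustic models, the area under the symbol (Hamming) error curve of Viterbi decoding equals the log-perplexity $H$ up to $O(\sqrt H+\log\log K)$, where $K\ge3$ is the vocabulary size. This holds for every true distribution, language model and string length. With an additional logarithmic factor in the remainder, it also holds for position-wise Bayes decoding. For Viterbi decoding, both remainder terms are necessary: a model can lead in log-perplexity by a margin of this order and yet have the lower error rate under no memoryless acoustic model at all. For the same decoder, pseudo-perplexity is the only shift-invariant masked log-likelihood criterion whose ranking is always confirmed by some memoryless acoustic model.

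**Index Terms:** language modeling, perplexity, error bounds, area theorem, Viterbi decoding, pseudo-perplexity.

## 1. Introduction

Perplexity was proposed as a measure of the difficulty of a recognition task [1]. Its relation to the error rate has since been studied mostly by experiment [2, 3, 4], and Goodman [5] suggested that the error rate is roughly linear in its logarithm. The experiments also show that a model can win in perplexity and lose in recognition. Starting from this observation, Nussbaum-Thom et al. [6] bounded the excess error of a model by its $f$-divergence from the true distribution, and applied the bound to recognizers that share their acoustic model.

Such a bound does not settle the comparison of two models, both of which may be far from the truth. We therefore ask two questions. Which property of the error rate does perplexity measure? How large must a gain in perplexity be to force a gain in error rate?

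We answer both, up to absolute constants, for Viterbi decoding, symbol errors and memoryless acoustic models. Log-perplexity approximates the area under an error curve, traced as a specific acoustic model improves. A gain in log-perplexity above a multiple of $\sqrt H+\log\log K$ must reduce this area. A gain of the same order with a smaller constant can be useless under every acoustic model at once.

Section 2 fixes the setting and reviews earlier bounds. Section 3 states the results, Section 4 proves their positive parts, and Section 5 constructs the pairs of models that show tightness. Section 6 treats the bigram example of [6], and Section 7 concludes.

## 2. Existing Error Bounds

Let $\mathcal C$ be a vocabulary of size $K\ge 3$. Strings $c=c_1^N$ follow a true distribution $pr$. A *language model* is any distribution $q$ on $\mathcal C^N$ with finite log-perplexity
$$H(q):=-\frac1N\sum_c pr(c)\log q(c).$$
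Thus $D_{\rm KL}(pr\|q)=N(H(q)-H(pr))$.

An *acoustic model* is a family of densities $W(x|a)$, $a\in\mathcal C$, on an arbitrary observation space. It is always memoryless, the same at every position, and known to the recognizer. The *string rule*, or Viterbi decoder, is
$$\hat c:=\operatorname*{argmax}_{c'\in\mathcal C^N}\Big\{q(c')\prod_{i=1}^N W(x_i|c'_i)\Big\},$$
with ties broken arbitrarily. Its symbol error rate is
$$E(q,W):=\frac1N\sum_{i=1}^N\Pr(\hat c_i\ne c_i).$$
The *symbol rule* maximizes the model's posterior marginal at each position. Its error rate $\tilde E(q,W)$ is the Bayes error when $q=pr$.

Ney [7] bounded the mismatch $\Delta$ between model and Bayes error by the Kullback-Leibler divergence. The tight form for every $f$-divergence is [6]
$$D_f(pr\|q)\ge\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).$$
Yang et al. [8] treat small Bayes errors and extend the Kullback-Leibler case to symbol errors. Their bound uses the divergence of the whole string, which typically grows linearly in $N$. None of these results bounds the mismatch from below. Failures of perplexity as a selection criterion for Transformers are proved in [9], without an acoustic model.

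Exact integral formulas are known for other losses. Mutual information and relative entropy are integrals of squared errors over Gaussian channels [10, 11], and of logarithmic losses over other channel families [12, 13]. For a single binary decision, log loss is a mixture of cost-weighted errors [14]. Our proof shares with [10–13] the idea of following a potential along a family of channels. Here the integrand is the error rate of a string recognizer, and Theorem 2 shows that no exact formula of this kind exists for the string rule.

## 3. Novel Area and Ranking Bounds

We write $\kappa:=\log\log K$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Definition 1** *Let $h(y):=\frac38(1+|y|/4)^{-4}$. For $t\in\mathbb R$, the acoustic model $W_t$ emits a vector $x=(y_a)_{a\in\mathcal C}$ of independent real components. The component of the spoken symbol has density $h(y-t)$. Every other component has density*
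$$p_t(y):=e^{-y^2}h(y-t)/Z_t,$$
*where $Z_t$ normalizes. The error areas of $q$ are*
$$A(q):=\int_0^\infty E(q,W_{\sqrt s})\,ds,\qquad \tilde A(q):=\int_0^\infty \tilde E(q,W_{\sqrt s})\,ds .$$

Since $W_t(x|a)=Z_t\,e^{y_a^2}\prod_b p_t(y_b)$, the *score* $X_a:=y_a^2$ is the log-likelihood of $a$ up to a common term. The spoken symbol has mean score $t^2+16$, while the mean score of a competitor stays bounded. Hence $s=t^2$ measures acoustic quality in nats. The family depends on neither $pr$, $q$ nor $N$.

**Theorem 1 (Area bound)** *For all $N$, $pr$ and $q$, with $H=H(q)$,*
$$-20\sqrt H-C\kappa\;\le\;A(q)-H\;\le\;20\sqrt H+400, \tag{1}$$
$$|\tilde A(q)-H|\;\le\;C(1+\sqrt H)\log(2+H+\log K). \tag{2}$$

The next quantity is the largest perplexity advantage that can be worthless in recognition.

**Definition 2** *Let $\mathrm{Gap}(R,K)$ be the supremum of $H(q_2)-H(q_1)$ over all $N$, $pr$, $q_1$, $q_2$ such that $H(q_1)\le R$ and*
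$$E(q_2,W)\le E(q_1,W)\quad\text{for every acoustic model }W. \tag{3}$$

**Theorem 2 (Ranking bound)** *For $1\le R\le\log K$,*
$$\frac1C\big(\sqrt R+\log\log K\big)\;\le\;\mathrm{Gap}(R,K)\;\le\;C\big(\sqrt R+\log\log K\big).$$

Any nonnegative weighting of acoustic models preserves (3). The resulting area therefore misses the log-perplexity of $q_1$ or $q_2$ by at least half their difference. In this sense, no other family improves the order of the remainder in (1).

One may ask whether a related criterion has no gap. Given a random set $\mathcal M\subseteq\mathbb Z\setminus\{0\}$ of hidden offsets, independent of the text, define the *masked criterion*
$$H_{\mathcal M}(q):=-\frac1N\sum_{i=1}^N\mathbb E\log q\big(c_i\,\big|\,c_j:\ j\ne i,\ j-i\notin\mathcal M\big).$$
The choice $\mathcal M=\{1,2,\dots\}$ gives $H$. Random masks give masked language modeling losses. The choice $\mathcal M=\emptyset$ gives the logarithm of the pseudo-perplexity [15]. Call the criterion *faithful* if, for all $N$, $pr$, $q_1$, $q_2$, the inequality $H_{\mathcal M}(q_1)<H_{\mathcal M}(q_2)$ implies $E(q_1,W)<E(q_2,W)$ for some $W$.

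**Theorem 3** *$H_{\mathcal M}$ is faithful if and only if $\mathcal M=\emptyset$ almost surely. Moreover, there are acoustic models $W'_\alpha$, depending only on $K$ and $\alpha$, such that for all $N$, $pr$ and $q$,*
$$\lim_{\alpha\to0^+}E(q,W'_\alpha)/\alpha=H_\emptyset(q). \tag{4}$$

## 4. Proof of the Bounds

Let $T_t(u)$ be the probability that a competitor's score exceeds $u$ under $W_t$. The proof of Theorem 1 rests on four properties.

**Shift.** We have $h(y+z)\ge(1+|z|/4)^{-4}h(y)\ge e^{-|z|}h(y)$. Hence $h(t)/C\le Z_t\le Ch(t)$ and $p_{t\pm1}\le e^2p_t$.

**Spoken score.** The spoken score is $(t+\xi)^2$, where $\Pr(|\xi|>u)=(1+u/4)^{-3}$. For any event $B$ of probability $p$,
$$\mathbb E\big[|\xi|\,\mathbf 1_B\big]\le\int_0^p4(v^{-1/3}-1)\,dv=6p^{2/3}-4p. \tag{5}$$
The law of the spoken score is the competitor law tilted by $e^X$, so it is stochastically larger.

**Coupling.** For $u,v\ge0$, the map $y\mapsto\operatorname{sgn}(y)\sqrt{y^2+v}$ sends $\{y^2>u\}$ onto $\{y^2>u+v\}$. It moves points by at most $\sqrt v$ and has derivative at most 1. Therefore
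$$T_t(u+v)\le e^{-v+\sqrt v}\,T_t(u). \tag{6}$$
With the shift property, this gives $T_{t\pm1}(u+4)\le T_t(u)$ for all $t$ and $u$. Under the quantile coupling, competitor scores at $t$ and $t\pm1$ thus differ by at most 4.

**Gumbel minorant.** Integrating $p_t$ over $[\sqrt u,\sqrt{u+1}]$ and using the shift property gives $T_t(u)\ge e^{-u}(1+u)^{-5/2}/C$. Take at most $K$ independent competitor scores $X_a$. The variables $G_a:=-\log(-\log(1-T_t(X_a)))$ are independent standard Gumbel variables, and $G_a\le-\log T_t(X_a)$. Hence
$$X_a\ge G_a-Q,\qquad Q:=C+\tfrac52\log\big(1+\max_aX_a\big). \tag{7}$$
By (6), $\Pr(\max_aX_a>u)\le Ke^{-u+\sqrt u}$, so $\|Q\|_3\le C\kappa$ uniformly in $t$. Recall that $\max_a(\log\pi_a+G_a)$ is standard Gumbel for every probability vector $\pi$.

**Proof of (1):** We treat the string rule together with the *sampling rule*, which draws $\hat c$ from the model posterior. For an array $X$ of scores, put
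$$\Psi(X):=\frac1N\max_{c'}\Big[\log\frac{q(c')}{q(c)}+\sum_i(X_{i,c'_i}-X_{i,c_i})\Big]\ \ge0 .$$
For the sampling rule, replace the maximum by $\log\sum\exp$. Let $\Phi(t):=\mathbb E\Psi(X)$ under $pr$ and $W_t$, and let $E_t$ be the error rate of the rule.

*Values of the potential.* Likelihood ratios have mean 1, so Jensen's inequality gives $\Phi(t)\le H$ for all $t$.

As $t\to\infty$, the spoken scores diverge and the competitor scores remain tight, so $\Psi\to0$ in probability. Also, $N\Psi$ is at most $-\log q(c)$ plus the sum of all competitor scores, which is uniformly integrable by (6). Thus $\Phi(t)\to0$.

For $0\le t\le1$, we have
$$\Phi(t)\ge H-17+\frac1N\,\mathbb E\max_{c'}\Big[\log q(c')+\sum_iX_{i,c'_i}\Big].$$
The expectation can only decrease if the spoken scores are replaced by independent competitor scores. After this replacement, apply (7) at every position. Then choose $c'_1,c'_2,\dots$ in turn to maximize $\log q(a|c'_1,\dots,c'_{i-1})+G_{i,a}$. Each of these maxima is standard Gumbel and has positive mean; this is the perturbation bound of Hazan and Jaakkola [16]. We obtain
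$$\Phi(t)\ge H-C\kappa\qquad(0\le t\le1). \tag{8}$$

*Increments of the potential.* Let $\hat c$ be the decision for $X$. For any other array $X'$,
$$\Psi(X')-\Psi(X)\ge\frac1N\sum_{i:\,\hat c_i\ne c_i}\big[(X'-X)_{i,\hat c_i}-(X'-X)_{i,c_i}\big].$$
For the string rule, this follows by inserting $\hat c$ into the maximum. For the sampling rule, it holds on average over $\hat c$ by Jensen's inequality.

Let $X$ and $X'$ belong to $t$ and $t\pm1$, with coupled competitor scores and the same $\xi_i$. Competitor scores change by at most 4, and spoken scores change by $1\pm2(t+\xi_i)$. By (5) and the concavity of $p^{2/3}$,
$$\Phi(t\pm1)-\Phi(t)\ge\mp2tE_t-5E_t-2\big(6E_t^{2/3}-4E_t\big).$$
Consequently,
$$\Phi(t)-\Phi(t+1)-12E_t^{2/3}\;\le\;2tE_t\;\le\;\Phi(t-1)-\Phi(t)+12E_t^{2/3}. \tag{9}$$

*Integration.* Let $A_0:=\int_0^{t_0}2tE_t\,dt$. Using $E_t\le1$ below $\sqrt{A_0}$ and Hölder's inequality above it,
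$$\int_0^{t_0}E_t^{2/3}dt\le\sqrt{A_0}+A_0^{2/3}\Big(\int_{\sqrt{A_0}}^\infty\frac{dt}{4t^2}\Big)^{1/3}\le\frac53\sqrt{A_0}. \tag{10}$$
The right inequality in (9) integrates to $A_0\le H+20\sqrt{A_0}$. Hence the full area $A$ is finite, with $\sqrt A\le\sqrt H+20$ and $A\le H+20\sqrt H+400$. The left inequality integrates to $A\ge\int_0^1\Phi(t)\,dt-20\sqrt A$. Together with (8), this proves (1) for both rules. ∎

**Proof of (2):** We compare the error rate $\tilde E_t$ of the symbol rule with the error rate $E_t$ of the sampling rule, whose area is $A$. Fix $t\ge2$ and a position $i$. Condition on $c$ and on the observations at all other positions, and let $\pi$ be the model's distribution of symbol $i$ given those observations.

If $\pi_{c_i}=1$, neither rule errs. Otherwise put $w_a:=\pi_a/\pi_{c_i}$ and
$$U:=\lambda+\log\sum_{a\ne c_i}w_ae^{X_a},\qquad U':=\max_{a\ne c_i}(\log w_a+X_a),$$
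where $\lambda$ is an independent standard logistic variable. Let $F$ be the distribution function of the spoken score. The sampling and symbol rules err with probabilities $\mathbb EF(U)$ and $\mathbb EF(U')$, respectively. Since $U'\le U$ whenever $\lambda\ge0$, we have $\mathbb EF(U')\le2\,\mathbb EF(U)$.

The tail of $\xi$ gives $F(t^2/4)\le Ct^{-3}$. For $v\ge t^2/4$,
$$F'(v)\le\frac2t\,h(\sqrt v-t)\le\frac{2e}t\int_{\sqrt v-1}^{\sqrt v}h(y-t)\,dy\le\frac{2e}tF(v).$$
So $|F(U)-F(U')|\le Ct^{-3}+\frac{2e}{t}|U-U'|\,F(\max(U,U'))$, and Hölder's inequality yields
$$|\mathbb EF(U)-\mathbb EF(U')|\le Ct^{-3}+\frac Ct\,\|U-U'\|_3\,\big(\mathbb EF(U)\big)^{2/3}.$$

To bound the norm, we may rescale so that $\sum_{a\ne c_i} w_a=1$. Then $\sum w_ae^{X_a}$ has mean $1/Z_t\le C(1+t)^4$. By Markov's inequality, the positive part of its logarithm has $L^3$ norm at most $C\log(2+t)$. By (7), $U'$ is at least a standard Gumbel variable minus $Q$. As $U-\lambda\ge U'$, we get $\|U-U'\|_3\le C(\kappa+\log(2+t))$.

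Averaging over the conditioning and over $i$ gives
$$|\tilde E_t-E_t|\le Ct^{-3}+\frac Ct\big(\kappa+\log(2+t)\big)E_t^{2/3}.$$
Multiply by $2t$ and integrate as in (10), splitting at $1+\sqrt A$. The range $t\le2$ contributes at most 4, so
$$|\tilde A-A|\le C(1+\sqrt A)\big(\kappa+\log(2+A)\big).$$
Now (2) follows from (1) for the sampling rule. ∎

**Proof of the upper bound in Theorem 2:** Suppose that (3) holds and $\delta:=H(q_2)-H(q_1)>0$. Then $A(q_2)\le A(q_1)$, and (1) gives $\delta\le40\sqrt{R+\delta}+C\kappa$. Hence $\delta\le C(\sqrt R+\kappa)$. ∎

From now on, at a position with spoken symbol $c$, we write $V_a:=W(x|a)/W(x|c)$. For every acoustic model, $\mathbb EV_a\le1$.

**Proof of (4):** For $0<\alpha<1$, let $W'_\alpha$ emit independent variables $(\tau_a)_{a\in\mathcal C}$. They are standard exponential for the competitors and Gamma distributed with shape $\alpha$ for the spoken symbol. Then $V_a=(\tau_c/\tau_a)^{1-\alpha}$, and for $a\neq c$,
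$$\mathbb E\sqrt{V_a}=\Gamma\big(\tfrac{1+\alpha}2\big)^2/\Gamma(\alpha)=O(\alpha).$$

Fix the spoken string. By Markov's inequality and a union bound, the probability that a string at Hamming distance at least 2 beats it is $O(\alpha^2)$. Let $\pi$ be the model's distribution of symbol $i$ given all other spoken symbols. Some single substitution at $i$ beats the spoken string with probability
$$1-\Big(\sum_{a\in\mathcal C}(\pi_a/\pi_{c_i})^{1/(1-\alpha)}\Big)^{-\alpha}=-\alpha\log\pi_{c_i}+o(\alpha).$$
These events are independent across positions, so two of them occur with probability $O(\alpha^2)$. Summing over $i$ and averaging over $pr$ proves (4). In particular, $H_\emptyset$ is faithful. ∎

## 5. Tightness of the Bounds

We construct three pairs of models that satisfy (3), however ties are broken. In each, $pr$ is concentrated on one text. Models are specified by weights, and the text has weight 1, so $NH(q)$ is the logarithm of the total weight. For such a $pr$, every $D_f(pr\|q)$ is a nonincreasing function of the model probability of the text. Thus no $f$-divergence prefers $q_2$ in any of the three pairs.

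### 5.1. A constant gap, and the remaining part of Theorem 3

Suppose that $\mathcal M$ is not almost surely empty. Choose $d\ge1$ with $\mu:=\Pr(d\in\mathcal M)+\Pr(-d\in\mathcal M)>0$.

The text consists of $6d$ zeros. Split it into three segments of length $2d$, and each segment into $d$ pairs $(i,i+d)$. Both models treat the pairs independently and are uniform on the following sets:

| | Segment 1 | Segment 2 | Segment 3 |
|---|---|---|---|
| $q_1$ | 00, 10 | 00, 01 | 00, 11 |
| $q_2$ | 00, 10, 11 | 00, 01, 11 | 00 |

Direct evaluation gives
$$6H_{\mathcal M}(q_1)=2\log2+\mu\log2,\qquad 6H_{\mathcal M}(q_2)=2\log2+\mu\log\tfrac94 .$$
Now multiply the weights of $q_1$ by $e^\epsilon$ for every symbol 1. For small $\epsilon>0$, we still have $H_{\mathcal M}(q_1)<H_{\mathcal M}(q_2)$.

Let $u,v$ be the values of $\log V_1$ at the two positions of a pair. Their law is the same for all pairs, so we may compare the models on one pair from each segment, with common values $u,v$. We use an identity known from the non-unique factorization of tropical polynomials [17]:
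$$\begin{aligned}\varphi(u,v)&:=\max(0,u)+\max(0,v)+\max(0,u+v)\\&\phantom{:}=\max(0,u,u+v)+\max(0,v,u+v).\end{aligned}$$
The error count of $q_2$ on the three pairs is a subgradient of the convex function $s\mapsto\varphi(u+s,v+s)$ at $0$. The error count of $q_1$ is a subgradient at $\epsilon$, so it is at least as large.

This proves (3) and completes Theorem 3. For $\mathcal M=\{1,2,\dots\}$, it also gives $\mathrm{Gap}(1,K)\ge1/C$. ∎

### 5.2. The term $\log\log K$

Let $K$ be large. Put $\Lambda:=\lfloor\log_2(K-1)\rfloor$, $n:=\lceil(\log\Lambda)^2\rceil$ and $w:=\Lambda/n^2$. A *label* consists of a level $\ell\in\{1,\dots,\Lambda\}$ and one of the $K-1$ cyclic shifts $J$ of an interval of length $2^\ell$ in $\mathcal C\setminus\{0\}$. The text is all zeros and has one block of $n$ positions for every $n$-tuple of labels. Both models treat the blocks independently.

- In $q_2$, each of the first $n-1$ positions of a block may independently be replaced by any $a\in J$, with factor $w2^{-\ell}$.
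- In $q_1$, at most one of the $n$ positions may be replaced by some $a\in J$, with factor $2w2^{-\ell}$.

As $K\to\infty$,
$$H(q_1)=\frac{\log(1+2nw)}n\to0,\qquad H(q_2)=\frac{n-1}n\log(1+w)=(1-o(1))\log\log K .$$

Call a position *critical* if $wV_a\ge2^\ell$ for some $a\in J$. Averaged over the labels, this has probability
$$\varepsilon\le\frac1{\Lambda(K-1)}\sum_{a\ne0}\mathbb E\sum_{\ell:\,2^\ell\le wV_a}2^\ell\le\frac{2w}\Lambda=\frac2{n^2}.$$
Model $q_2$ errs only at critical positions, so it makes at most $(n-1)\varepsilon$ errors per block on average. Model $q_1$ errs in every block with a critical position. Its average is therefore at least
$$1-(1-\varepsilon)^n\ge n\varepsilon-n^2\varepsilon^2/2\ge(n-1)\varepsilon .$$
Hence (3) holds, and $\mathrm{Gap}(1,K)\ge(1-o(1))\log\log K$. ∎

### 5.3. The term $\sqrt R$

Let $R$ be a large integer and $K=\lfloor e^{4R}\rfloor$; any further symbols of the vocabulary are left unused. Put $M:=3R$ and $\gamma:=\sqrt R/400$.

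We give $q_1$ two defects that cost little perplexity. The first causes errors when acoustic quality fluctuates between positions by more than $\gamma$. The second causes errors when it does not. The second relies on the following lemma, which lets a language model detect the acoustic quality from the prior weight of the best competitor.

A *type* consists of a spoken symbol $c$ and weights $r_a>0$ for $a\ne c$. For $x\sim W(\cdot|c)$, define the costs
$$S_a:=-\log(r_aV_a),\qquad S:=\min_{a\ne c}S_a .$$
For an interval $I$, let $B_I$ be the event that some $a\ne c$ satisfies
$$S_a\in I,\qquad-\log r_a\in I,\qquad S_{a'}>S_a+\tfrac1{10}\ \text{ for all }a'\notin\{a,c\}.$$

**Lemma 1** *There is a finite list of types, all with $1/R\le\sum_{a\ne c}r_a\le R^2$, with the following property. For a type drawn uniformly from the list, every $W$ and every interval $I\subset(-\infty,M]$,*
$$\Pr(S\in I)\ge0.9\quad\Longrightarrow\quad\Pr(B_I)\ge0.6 .$$

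**Proof:** We use an exponential race, as in the Poisson functional representation [18]. First take $c$ uniform and $r_a:=1/(K\tau_a)$ with independent standard exponentials $\tau_a$. Include $a=c$ for the moment. If $\pi$ is the posterior of $c$ given $x$, then $S_a=\log(K\pi_c\tau_a/\pi_a)$.

Condition on $x$. The minimum $\tau^*$ of the $\tau_a/\pi_a$ is standard exponential, and the minimizer $\hat a$ has law $\pi$. The three variables $\tau^*$, $\hat a$ and $c$ are independent. Therefore
$$S_{\hat a}=\log(K\pi_c\tau^*)\qquad\text{and}\qquad-\log r_{\hat a}=\log(K\pi_{\hat a}\tau^*)$$
have the same law.

Given $\hat a$, the second smallest of the $\tau_a/\pi_a$ exceeds $\tau^*$ by an independent exponential variable of rate at most 1. So the two smallest costs are within $1/10$ with probability at most $1-e^{-1/10}\le0.1$.

The event $S_c\le M$ has probability at most $e^M/K$. Outside it, $S\in I$ is equivalent to $S_{\hat a}\in I$ and implies $\hat a\ne c$. A union bound now gives
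$$\Pr(B_I)\ge2\Pr(S\in I)-1.1-3e^M/K. \tag{11}$$

Next let $z:=\sum_{a\ne c}r_a$. We have $\Pr(z<1/R)\le e^{-R/2}$. Since $\Pr(r_a>u)\le1/(Ku)$, truncating each $r_a$ at $R$ gives
$$\Pr(z>R^2)\le\frac1R+\frac{1+\log(KR)}{R^2}.$$
Conditioning on $1/R\le z\le R^2$ thus changes all probabilities by $O(1/R)$.

For fixed $c$ and $x$, the events $\{S\in I\}$ and $B_I$ are Boolean combinations of half-spaces in $(\log r_a)_{a\ne c}$, whose number is bounded in terms of $K$. As $W$, $x$ and $I$ vary, these events form a class of finite VC dimension. Empirical frequencies converge uniformly over such a class [19]. Hence there are samples of conditioned weight vectors, of one common size for all $c$, that reproduce all these probabilities within $0.01$. Take them as the list. Averaging over $c$ and $x$, (11) holds for the list with an additional loss of $0.03+O(1/R)$. This suffices for large $R$. ∎

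**The models.** Let the list have $m$ entries, and let $n$ be a large multiple of $4Rm^2$. The text has three parts:

- a main part of $n$ pairs of positions, whose types run periodically through all $m^2$ ordered pairs;
- two padding parts of $n$ and $n/R$ positions, whose types run periodically through the list.

Define
$$L_j:=2R-Rj/n,\qquad \gamma_j:=\gamma\,\mathbf 1\{n/2<j\le3n/4\},\qquad\theta_k:=L_k+22\gamma .$$

On the main part, a *path* chooses $k\in\{0,\dots,n\}$ and leaves the pairs $j>k$ unchanged. In each pair $j\le k$, it either changes nothing, at cost $M$, or substitutes a competitor $a$ for one symbol, at cost $-\log r_a$. Its value is its reward minus its costs.

- In $q_2$, only the first symbol of a pair may be substituted. The reward is $\sum_{j\le k}(L_j+\gamma_j)$.
- In $q_1$, either symbol may be substituted. The reward is $\sum_{j\le k}(L_j+1)$, plus 1 for each substitution, plus a bonus of $1/10$ for each substitution with $-\log r_a\ge\theta_k$.

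The weight of a string is the exponential of the largest value of a path producing it, and zero if there is none. The text has weight 1, attained at $k=0$.

On the padding, $q_2$ allows only the true symbols. Model $q_1$ treats the padding positions independently, with competitor weights $r_a$ in the first part and $e^{M+1}r_a$ in the second.

**Perplexities.** Counting only the paths with $n$ substitutions, the total weight of $q_2$ is at least $\exp(\sum_jL_j+\gamma n/4)\,R^{-n}$. Summing over all paths, the total weight of $q_1$ is at most
$$(n+1)\,e^{\sum_jL_j}(CR^2)^n\,(1+R^2)^n\,(1+e^{M+1}R^2)^{n/R}.$$
We have $3n\le N\le4n$ and $\sum_jL_j\le3Rn/2$. For large $R$, it follows that
$$H(q_1)\le R,\qquad H(q_2)-H(q_1)\ge\gamma/16-C\log R\ge\sqrt R/C .$$

**Decisions.** Fix any $W$. Let $S_j$ and $S'_j$ be the values of $S$ at the two positions of pair $j$. Put $D_j:=\min(S_j,M)$ and $D'_j:=\min(S'_j,M)$. Let $Y_j(\theta)$ be the largest of $-M$ and the numbers
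$$1-S_a+\tfrac1{10}\mathbf 1\{-\log r_a\ge\theta\},$$
taken over both positions and all competitors. This is nonincreasing in $\theta$ and at least $-\min(D_j,D'_j)$. Variables without the index $j$ refer to a uniformly chosen pair.

The two decoders select paths whose lengths $k_1$ and $k_2$ maximize
$$F_1(k):=\sum_{j\le k}\big(L_j+1+Y_j(\theta_k)\big),\qquad F_2(k):=\sum_{j\le k}(L_j+\gamma_j-D_j).$$
Since $\theta_k$ decreases in $k$, the difference $F_1-F_2$ is strictly increasing for $k\le n/2$. Hence
$$k_1<k_2\quad\Longrightarrow\quad k_2>n/2. \tag{12}$$

Call pair $j$ *open* if $S_j\le M$, and put $\beta:=\Pr(S\le M)$. Model $q_2$ errs only in open pairs $j\le k_2$, at most once in each. Model $q_1$ errs in every open pair $j\le k_1$. On the padding, $q_2$ makes no errors, while $q_1$ makes at least $n\Pr(S<0)+n\beta/R$ in expectation. So (3) follows once we prove
$$\mathbb E\,\#\{\text{open }j:\ k_1<j\le k_2\}\le n\Pr(S<0)+n\beta/R \tag{13}$$
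for all $W$, with a single value of $n$.

Every type satisfies $\mathbb Ee^{-S}\le\sum_{a\ne c}r_a\le R^2$. The moments of $D_j$ and $Y_j(\theta)$ are therefore bounded uniformly in $W$, $j$ and $\theta$.

**Small $\beta$.** If $k_2>n/2$, then $F_2(k_2)\ge0$ gives
$$\sum_{i\le n}(M-D_i)\ge k_2(R-\gamma)\ge nR/4 .$$
If in addition $0\le S_j\le M$, the sum over $i\ne j$ is at least $nR/8$ for $n\ge24$. That sum is independent of $S_j$. By (12) and Markov's inequality, the left side of (13) is at most
$$n\Pr(S<0)+n\beta\cdot\frac{8\,\mathbb E(M-D)}R .$$
Since $M-D$ vanishes unless the pair is open, $\mathbb E(M-D)\le\sqrt\beta\,\|M-D\|_2$. Thus (13) holds for all $\beta\le\beta_0$, where $\beta_0>0$ depends only on $R$.

**Remaining $\beta$.** For $\beta>\beta_0$, it suffices to show that $(k_2-k_1)_+/n\to0$ in probability, uniformly in $W$. All limits below are for $n\to\infty$ and are uniform in this sense. Put
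$$\bar D:=\mathbb ED,\qquad\rho_0:=2-\bar D/R,\qquad g(\rho):=R(\rho_0\rho-\rho^2/2),$$
$$u(\rho):=1+\bar D+\mathbb EY(2R-R\rho+22\gamma),\qquad\sigma:=\tfrac12\mathbb E|D-D'|.$$
The variables $D$ and $D'$ are independent and identically distributed. Hence $u\ge\bar D-\mathbb E\min(D,D')=\sigma$. Moreover, $u$ is nondecreasing. Define
$$g_1(\rho):=g(\rho)+\rho\,u(\rho),\qquad g_2(\rho):=g(\rho)+\gamma\,\big|[0,\rho]\cap[\tfrac12,\tfrac34]\big| .$$

By periodicity, $\mathbb EF_i(k)=ng_i(k/n)+O(1)$. Each $F_i(k)$ is a sum of independent terms and has fourth central moment $O(n^2)$. A union bound over $k$ gives
$$\max_k|F_i(k)/n-g_i(k/n)|\to0\quad\text{in probability}. \tag{14}$$

For $\rho_0,\eta\ge0$, the strongly concave function $g(\rho)+\eta\rho$ has its maximum on $[0,1]$ at $\hat\rho(\eta):=\min(1,\rho_0+\eta/R)$. Comparing with the first grid point $k/n\ge\hat\rho(\eta)$, (14) gives two rules, valid in probability:

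- **(a)** If $g_2(\rho)-g(\rho)-\eta\rho$ is nonincreasing on $[\hat\rho(\eta),1]$, then $k_2/n\le\hat\rho(\eta)+o(1)$.
- **(b)** If $u\ge\eta$, then $\rho(u(\rho)-\eta)$ is nondecreasing, and $k_1/n\ge\hat\rho(\eta)-o(1)$.

There are four cases.

*Case 1: $\rho_0\le1/3$.* On $[2/5,1]$, the slope of $g_2$ is at most $\gamma-R/15<0$. So $k_2\le n/2$ with probability tending to one, and (12) gives $k_2\le k_1$.

*Case 2: $\rho_0\ge3/4$.* Apply (a) and (b) with $\eta=0$.

*Case 3: $1/3<\rho_0<3/4$ and $\sigma\ge\gamma$.* Apply (a) and (b) with $\eta=\gamma$.

*Case 4: $1/3<\rho_0<3/4$ and $\sigma<\gamma$.* Rule (a) still gives $k_2/n\le\rho_0+\gamma/R+o(1)$. The interval $I:=[\bar D-20\gamma,\bar D+20\gamma]$ lies below $M$. Since $\mathbb E|D-\bar D|\le2\sigma<2\gamma$, we have $\Pr(S\in I)\ge0.9$. By Lemma 1, both positions of a pair satisfy $B_I$ with probability at least $0.36$.

The bonus threshold at $\rho$ equals $\bar D+22\gamma-R(\rho-\rho_0)$. For $\rho\le\rho_0+\gamma/R$, it lies above $I$. Let $\rho'\le1$ be the first grid point at or above $\rho_0+42\gamma/R$. At $\rho'$, the threshold is at most the left endpoint of $I$.

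When both positions satisfy $B_I$, their best competitors are the same for both thresholds and receive the bonus only at $\rho'$. In that event $Y$ increases by $1/10$, and otherwise it does not decrease. Hence $u(\rho')-u(\rho)\ge0.036$. For all $\rho\le\rho_0+\gamma/R$ and large $n$,
$$\begin{aligned}g_1(\rho')-g_1(\rho)&\ge g(\rho')-g(\rho_0)+\rho'\big(u(\rho')-u(\rho)\big)\\&\ge-882\gamma^2/R+0.012-o(1)\;>\;0.006 .\end{aligned}$$
By (14), $k_1/n>\rho_0+\gamma/R$ with probability tending to one.

This proves (13). Thus $\mathrm{Gap}(R,K)\ge\sqrt R/C$ for all large integers $R$ and all $K\ge\lfloor e^{4R}\rfloor$. ∎

**Proof of the lower bound in Theorem 2:** The gap is nondecreasing in $R$. If $R\le\log K$ is large, apply Section 5.3 with $\lfloor R/4\rfloor$. If $K$ is large, apply Section 5.2. Section 5.1 supplies a positive constant in all cases. The largest of the applicable bounds is at least $(\sqrt R+\kappa)/C$. ∎

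## 6. Language Modeling Example

Let $pr$ be a bigram distribution, and let $q$ be the product of its position-wise marginals. This is the derived unigram studied by simulation in [6]. Here
$$H(q)-H(pr)=\frac1N\sum_{i=2}^NI(c_{i-1};c_i),$$
where $I$ denotes mutual information. Applying (1) to both models gives, for every length $N$,
$$\left|\int_0^\infty\!\big[E(q,W_{\sqrt s})-E(pr,W_{\sqrt s})\big]ds-\frac1N\sum_{i=2}^NI(c_{i-1};c_i)\right|\le40\sqrt{H(q)}+C\log\log K .$$
Up to the remainder, the area between the two error curves is the mutual information of neighboring symbols. This limits the improvement due to the bigram. It also guarantees an improvement in area once the mutual information exceeds the remainder.

Taking $q=pr$ in (2) makes precise the reading of perplexity as task difficulty [1]. Whenever $H(pr)/(\log\log K)^2\to\infty$, the area under the Bayes error curve is $(1+o(1))H(pr)$. To first order, a language of perplexity $P$ then has the same area as independent uniform choices among $P$ words, whatever its dependence structure.

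The Levenshtein distance is at most the Hamming distance, so the upper bound in (1) also holds for the Levenshtein error rate. The lower bound does not. For the text $0101\ldots$ and a model supported on this text and $1010\ldots$, the Levenshtein area is at most $2A(q)/N$, while $H(q)$ is arbitrary. Identity (4) holds for both distances, because only single substitutions contribute to the limit.

## 7. Conclusion

For Viterbi decoding, log-perplexity equals the area under the symbol error curve of an explicit family of memoryless acoustic models, up to a remainder of order $\sqrt H+\log\log K$. For $1\le H\le\log K$, the same order describes the largest advantage in log-perplexity that can fail to help under every memoryless acoustic model. Among the masked criteria, only pseudo-perplexity excludes such a failure.

The constants are large, so Theorems 1 and 2 determine orders of growth and do not give numerical guarantees at common perplexities. The lower bounds use a fixed text and position-dependent models with zero probabilities. The optimal remainder for the symbol rule, and for stationary smoothed models, remains open.
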